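\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs}

\newtheorem{thr}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\Scpa}{\mathcal{S}_{\rm CPA}}
\newcommand{\Psuc}{{\rm P}_{\rm suc}}
\newcommand{\qed}{\hfill\ensuremath{\Box}}

\begin{document}

\title{A Counting Proof of Keystream Security for Compressed Encryption With Sparse Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the sparse one-time sensing (S-OTS) cryptosystem of Cho and Yu. Their main theorem on chosen plaintext attacks (CPA) concerns an adversary who learns how many positive entries each row of the secret matrix has. It states that more than $2^L$ candidate keystreams remain with high probability, once the number $q$ of nonzero entries per row reaches an explicit threshold. We prove this theorem for all of its parameters by counting the rows that leave few candidates. The proof uses no concentration inequality and inverts no transcendental function. It also gives a smaller threshold, free of the Lambert $W$ function, and relaxes the condition on the key length from $k\ge L\cdot e\log 2\approx1.88L$ to $k>1.5L$.
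\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} compressed sensing (CS)~\cite{CRT,Donoho}, a sparse signal ${\bf x}\in\mathbb{R}^N$ is reconstructed from $M\ll N$ linear measurements ${\bf y}={\bf\Phi x}$. If only the sender and the recipient know ${\bf\Phi}$, taking the measurements also serves as encryption. In \emph{one-time sensing (OTS)}, a keyed generator supplies a fresh matrix for every plaintext.

Rachlin and Baron~\cite{RB} gave an early analysis of the secrecy of such measurements. Bianchi \emph{et al.}~\cite{BBM} showed that Gaussian OTS reveals only the energy of the plaintext, and Yu~\cite{Yu} studied indistinguishability for Gaussian and Bernoulli matrices. For known plaintext attacks, Cambareri \emph{et al.}~\cite{Camb} measured security by the number of solutions that an adversary cannot tell apart. Zhang \emph{et al.}~\cite{Bilevel} noted that one chosen plaintext exposes an entire Bernoulli matrix.

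Cho and Yu~\cite{CY} introduced the \emph{sparse-OTS (S-OTS)} cryptosystem, which places $q$ keystream bits in each row and permutes the columns secretly. Their claim of security against chosen plaintext attacks (CPA), and their rule for choosing $q$, rest on~\cite[Theorem~4]{CY}, which guarantees more than $2^L$ candidate keystreams with high probability. We take this as the main theorem of~\cite{CY}.\footnote{Numbering follows the arXiv version of~\cite{CY}. There, Theorem~1 is quoted from earlier work, Theorem~2 is an approximation for ciphertext only attacks adapted from~\cite{Yu}, Theorem~3 is a step toward Theorem~4, and Theorems~5 and~6 carry the keystream bound over to key recovery. We neither use nor reprove these.} The only earlier proof that we know is in~\cite[Appendices~B and~C]{CY}. It confines each row sum to a window by Hoeffding's inequality, estimates the binomial coefficient at the rounded edge of that window, and inverts the estimate with the Lambert $W$ function. It then solves for $q$, on which the window also depends.

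We replace these steps with one observation: \emph{the probability of a row sum is its number of candidates divided by $2^q$}. A row sum that leaves few candidates is therefore unlikely for that very reason, and we only need to know how many such sums there are. This gives a stronger theorem in a few lines. One derivative then checks that our threshold lies below that of~\cite{CY}.

The counting principle is standard. It underlies the method of types~\cite[Ch.~11]{CT} and the leakage lemma of Dodis \emph{et al.}~\cite[Lemma~2.2]{DORS}. In CS encryption, Kuldeep and Zhang~\cite[Theorem~2]{KZ} bounded a similar number of candidates by using $\binom{q}{j}\ge q$ for $0<j<q$, which we use as well. The passage from one row to several independent rows is taken from~\cite{CY}. Our contribution is to show that a count gives the whole theorem, with its constants and with no restriction to large $q$.

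Section~II describes the model, and Section~III states the theorem of Cho and Yu. We prove it in Section~IV, compare thresholds numerically in Section~V, and conclude in Section~VI.

\section{System Model}

\subsection{Notations}

We write $\log$ for the natural logarithm. The positive integers $M$, $N$, $q$, and $k$ are the ciphertext length, the plaintext length, the number of nonzero entries per row, and the key length. The adversary's computing power is $2^L$, where $L>0$ is real. Let $\rho=\frac{M}{N}$ and $\tau=\lceil\frac{k}{q}\rceil$. As in~\cite{CY}, we assume $q\ge\frac{N}{M}$ and $k\le N$. Hence $\tau\le M$ and
\begin{equation}\label{eq:tau}
\frac{k}{q}\le\tau<\frac{k}{q}+1\le k\rho+1.
\end{equation}

\subsection{The S-OTS Cryptosystem}

Without noise, the ciphertext of ${\bf x}$ is
\begin{equation*}
{\bf y}=\sqrt{\frac{N}{Mq}}\,{\bf SPx},
\end{equation*}
where ${\bf P}$ is a secret permutation matrix and ${\bf S}\in\{-1,0,1\}^{M\times N}$. The $i$-th row of ${\bf S}$ carries the $i$-th block of $q$ keystream bits at public positions and is zero elsewhere. Following~\cite{CY}, we model the keystream bits as independent and uniform on $\{-1,+1\}$. All probabilities refer to this model.

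\section{CPA Against the S-OTS Cryptosystem}

\subsection{Security Measure}

The adversary of~\cite{CY} needs $k$ consecutive keystream bits, and so tries to recover the first $\tau$ rows of ${\bf S}$. A nonzero constant plaintext is fixed by ${\bf P}$ and reveals each row sum, or equivalently the number $q_i^+$ of entries $+1$ in row $i$. The numbers of candidates for row $i$ and for all $\tau$ rows are then
\begin{equation*}
\mathcal{S}_i=\binom{q}{q_i^+}
\quad\text{and}\quad
\Scpa=\prod_{i=1}^{\tau}\mathcal{S}_i,
\end{equation*}
respectively. The product $\Scpa$ is the security measure of~\cite{CY}. Its factors are independent, since they depend on disjoint blocks of the keystream.

\subsection{The Theorem of Cho and Yu}

Fix any $\varepsilon\in(0,1)$, and set
\begin{equation*}
p=1-(1-\varepsilon)^{\frac{1}{k\rho+1}}\in(0,1).
\end{equation*}
For $0<a\le\frac1e$, let $\mathcal{W}_{-1}(-a)$ denote the solution $w\le-1$ of $we^w=-a$.

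\begin{thr}\label{th:main}
\cite[Theorem~4]{CY}
Suppose that $k\ge L\cdot e\log2$, and let $\beta=-\frac{k}{L\log2}\mathcal{W}_{-1}\bigl(-\frac{L\log2}{k}\bigr)$. If
\begin{equation}\label{eq:qcpa}
q\ge\frac12\left(2+\frac{4}{\beta-2}\right)^2\log\frac2p\triangleq q_{\rm CPA},
\end{equation}
then $\Pr[\Scpa>2^L]>1-\varepsilon$.
\end{thr}

\section{Security Analysis Against CPA}

\subsection{The Counting Argument}

Lemma~\ref{lem:row} shows that a single row rarely leaves few candidates.

\begin{lem}\label{lem:row}
For every real $T\ge1$,
\begin{equation*}
\Pr[\mathcal{S}_i\le T]\le 2^{1-q}\,T^{3/2}.
\end{equation*}
\end{lem}

\noindent\textit{Proof}:
Sort the $2^q$ sign patterns into $q+1$ classes by their number of entries $+1$, and let $n$ be the number of classes of size at most $T$. The event $\mathcal{S}_i\le T$ is the union of these classes, so its probability is at most $nT2^{-q}$. It is thus enough to have $n^2\le4T$. The class sizes $1,q,\binom q2,\ldots$ increase from either end to the middle, which gives the following.
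\begin{itemize}
\item If $T<q$, then $n^2=4\le4T$.
\item If $q\ge5$ and $q\le T<\binom q2$, then $n^2=16\le4T$.
\item If $q\ge5$ and $T\ge\binom q2$, then $n^2\le(q+1)^2\le2q(q-1)\le4T$.
\end{itemize}
In the remaining case, $q\le4$ and $T\ge q$, the lemma is trivial because $2^{1-q}q^{3/2}\ge1$.
\qed

Applying the lemma to each row gives the security guarantee.

\begin{thr}\label{th:count}
If $k>\frac32L$ and
\begin{equation}\label{eq:qcnt}
q\ge\frac{\log_2(2/p)}{1-\frac{3L}{2k}}\triangleq q_{\rm cnt},
\end{equation}
then $\Pr[\Scpa>2^L]>1-\varepsilon$.
\end{thr}

\noindent\textit{Proof}:
Take $T=2^{qL/k}$, so that \eqref{eq:qcnt} reads $2^{1-q}T^{3/2}\le p$. If $\mathcal{S}_i>T$ for all $i\le\tau$, then $\Scpa>T^\tau\ge2^L$. By Lemma~\ref{lem:row}, independence, and~\eqref{eq:tau},
\begin{equation}\label{eq:rows}
\Pr[\Scpa>2^L]\ge(1-p)^\tau>(1-p)^{k\rho+1}=1-\varepsilon,
\end{equation}
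as claimed.
\qed

It remains to check that Theorem~\ref{th:count} contains Theorem~\ref{th:main}.

\smallskip
\noindent\textit{Proof of Theorem~\ref{th:main}}:
With $a=\frac{L\log2}{k}$ and $w=\mathcal{W}_{-1}(-a)$, the definitions give $\beta=-\frac wa=e^{-w}\ge e$ and $\frac{\log\beta}{\beta}=a$. Hence
\begin{equation}\label{eq:compare}
\left(1-\frac{3L}{2k}\right)\log2
=\log2-\frac{3\log\beta}{2\beta}
>\frac12\left(1-\frac2\beta\right)^2,
\end{equation}
where the inequality holds for every $\beta\ge e$ by the one derivative computed in the Appendix. Therefore $k>\frac32L$ and
\begin{equation*}
q_{\rm cnt}<2\left(1-\frac2\beta\right)^{-2}\log\frac2p=q_{\rm CPA},
\end{equation*}
so Theorem~\ref{th:count} applies.
\qed

\begin{rem}
The proof in~\cite[Appendix~C]{CY} bounds $\Scpa$ from below by $(q/\alpha)^{\alpha k/q}$, where $\alpha$ is the lower edge of the Hoeffding window for $q_i^+$. As $q$ grows with $k$ and $\varepsilon$ fixed, $\alpha/q\to\frac12$, and this bound tends to $2^{k/2}$. That proof therefore needs an extra step when $L\cdot e\log2\le k<2L$ and $q$ is large. The count covers this range without special treatment.
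\end{rem}

\subsection{Success Probability of Keystream Recovery}

The analysis of key recovery in~\cite{CY} takes as its input an upper bound on $\Psuc=\Pr[\Scpa\le2^L]$. Our argument supplies that bound too.

\begin{cor}\label{cor:suc}
If $2^{1-q(1-\frac{3L}{2k})}\le p_0\le1$, then
\begin{equation*}
\Psuc\le1-(1-p_0)^\tau.
\end{equation*}
For $k\ge L\cdot e\log2$, one may take $p_0=2e^{-\frac q2(1-\frac2\beta)^2}$ whenever this number is at most $1$, which gives the bound of~\cite[Corollary~3]{CY}.
\end{cor}

\noindent\textit{Proof}:
The first inequality of~\eqref{eq:rows} holds with $p_0$ in place of $p$. The stated choice of $p_0$ is admissible by~\eqref{eq:compare}.
\qed

One can also count all $\tau$ rows at once. The result is essentially~\cite[Lemma~2.2]{DORS} for a uniform secret, and it needs no relation between $k$ and $L$.

\begin{thr}\label{th:joint}
For all $q$, $k$, and $L$,
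\begin{equation}\label{eq:joint}
\Psuc\le2^L\left(\frac{q+1}{2^q}\right)^{\tau}
\le2^{L-k\left(1-\frac{\log_2(q+1)}{q}\right)}.
\end{equation}
\end{thr}

\noindent\textit{Proof}:
The vector $(q_1^+,\ldots,q_\tau^+)$ sorts the $2^{q\tau}$ keystreams into $(q+1)^\tau$ classes, and $\Scpa$ is the size of the class of the true keystream. The classes of size at most $2^L$ hold at most $2^L(q+1)^\tau$ keystreams in total. The second inequality follows from $q+1\le2^q$ and $\tau\ge\frac kq$.
\qed

\begin{rem}
Theorem~\ref{th:joint} does not by itself imply Theorem~\ref{th:main}. For $q=2$, $k=4$, and $L=1$, its bound is $\frac98$, although \eqref{eq:qcpa} holds for $\varepsilon$ close to $1$. Lemma~\ref{lem:row} counts only the small classes, which is how it covers short and long rows together.
\end{rem}

\section{Numerical Results}

We use the example of~\cite{CY}, in which $k=256$, $L=128$, $\rho=0.5$, and $\varepsilon=10^{-5}$. Here $\beta=4$ and $p\approx7.75\times10^{-8}$, so $q_{\rm CPA}\approx136.5$ and $q_{\rm cnt}\approx98.5$. For $q\ge7$ we have $\frac{\log_2(q+1)}{q}\le\frac37$, and \eqref{eq:joint} gives $\Psuc<2^{-18}<10^{-5}$. Table~\ref{tb:q} collects the three conditions.

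\begin{table}[h]
\caption{Sufficient Conditions for $\Pr[\Scpa>2^{128}]>1-10^{-5}$}
\label{tb:q}
\centering
\begin{tabular}{lll}
\toprule
Result & Method & Condition\\
\midrule
\cite[Theorem~4]{CY} & Concentration and inversion & $q\ge137$\\
Theorem~\ref{th:count} & Counting row by row & $q\ge99$\\
Theorem~\ref{th:joint} & Counting all rows at once & $q\ge7$\\
\bottomrule
\end{tabular}
\end{table}

These figures concern only the measure $\Scpa$ under the random keystream model. They are not a recommendation to use small $q$, since ciphertext only attacks and attacks on ${\bf P}$ impose their own requirements.

\section{Conclusion}

We proved the keystream recovery theorem of Cho and Yu over its full parameter range by counting the sign patterns that lie in small classes. The count gives a strictly smaller threshold on $q$ under a weaker condition on the key length. The Lambert $W$ function is needed only to state the earlier threshold.

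\appendix[Proof of the Inequality in~\eqref{eq:compare}]

Since $\log2>0.68$, it suffices to show that
\begin{align*}
f(\beta)&=\beta\left[0.68-\frac{3\log\beta}{2\beta}-\frac12\left(1-\frac2\beta\right)^2\right]\\
&=0.18\beta+2-\frac2\beta-\frac32\log\beta
\end{align*}
is positive for $\beta\ge e$. From
\begin{equation*}
f'(\beta)=\frac{(3\beta-5)(3\beta-20)}{50\beta^2},
\end{equation*}
the minimum on this range is $f(\frac{20}{3})=2.9-\frac32\log\frac{20}{3}$, which is positive because $\log\frac{20}{3}<1.9$.
\qed

\end{document}
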